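# Near-Minimax Planar SPECT Reconstruction with Vanishing Staircasing by a Coupled Infimal Convolution Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether one convex, local penalty can keep the edges of a SPECT image, remove staircasing, and still give the best rate of mean squared error. We consider planar Poisson data with dose $n$, fine detector bins and known smooth attenuation. The activity is $C^{1,1}$ except across separated closed $C^2$ edges, whose contrast may vary but stays away from zero. Our penalty is the infimal convolution of the total variation norm and the squared $L^2$ norm, applied jointly to the two terms of a TGV-type model. It is combined with a least-squares fit to attenuation-corrected data.

We prove that the minimizer, clipped to a known range, has mean squared error $O(n^{-2/5}\log^7 n)$. With a positive background, no estimator has worst-case error of smaller order than $(n\log n)^{-2/5}$. With high probability, outside a strip of width $O(n^{-2/15})$ around the edges, the gradient of the minimizer converges in total variation norm and its false jumps have total mass $O(n^{-2/5}\log^{10}n)$. The results concern this modified penalty, not the classical ICTV functional.

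*Mathematics subject classification:* 68U10, 65J22, 62G05, 44A12.

*Key words:* SPECT, Infimal convolution, Staircasing, Minimax rate, Dual certificate.

## 1. Introduction

Our aim is to show that, in the rate of convergence and up to logarithms, the removal of staircasing in SPECT need not cost any accuracy. We do so with a single convex problem whose penalty involves only derivatives and one auxiliary vector field.

Total variation (TV) regularization keeps edges, but it tends to turn smooth activity into steps. Wu, Li, Zeng, Xu and Krol [18] tested a remedy in SPECT, the infimal convolution of first- and second-order TV (ICTV) of Chambolle and Lions [9]. They found fewer steps and better contrast, with a slightly lower signal-to-noise ratio. They chose their weights by trading one effect against the other, and named total generalized variation (TGV) [2] as the next penalty to try. Their study leaves open whether such a trade is necessary.

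The benchmark for accuracy is due to Candès and Donoho [5]. For piecewise smooth objects with $C^2$ edges and Radon data in white noise of level $n^{-1/2}$, linear methods give squared error $n^{-1/4}$ and wavelets give $n^{-1/3}$. Curvelets give $n^{-2/5+o(1)}$, and this exponent is optimal. The multiscale TV estimator of del Álamo and Munk [11] reaches the wavelet rate up to logarithms, which is optimal on their larger class of bounded $BV$ functions. Curvelets have also been combined with TV; see [12]. Known results on the edges of TV-type minimizers concern denoising [7, 8], or piecewise constant objects under a source condition [10]. We know of no published proof that a local convex penalty attains the exponent $2/5$ for piecewise smooth objects.

The first question is which penalty to use. In ICTV the edges belong to a component $f_1$, and $Df_1$ is a gradient. The jump part of the derivative of the true object is a gradient only when the contrast is constant along each edge. An auxiliary vector field $w$ removes this restriction [1, 2, 16]. We use

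$$
\alpha\min_{w}\int \Phi\big(Du-w,\ r\,Dw\big),\qquad \Phi=|\cdot|\ \square\ \tfrac12|\cdot|^2, \tag{1.1}
$$

where $\square$ denotes infimal convolution, so that $\Phi$ is the Huber function. Huber-type penalties are classical [4, 9]. Heuristically, the linear branch of $\Phi$ penalizes the length of edges, while the quadratic branch acts as a linear filter of bandwidth $r$ elsewhere. Placing both arguments under one Euclidean norm makes a change of slope almost free where it coincides with an edge.

The second question is how accurate the minimizer is. We take $\alpha=n^{-2/5}$ and $r=10\alpha^{1/3}$. For the planar model and the class described in the abstract, Theorem 5.2 shows three things:

- The clipped minimizer attains the minimax rate up to logarithms.
- Away from the edges, the gradient converges in total variation norm. A staircase cannot approximate a ramp in this norm.
- The edge component of the minimizer concentrates near the true edges and recovers their varying contrast.

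No source condition is assumed. Unlike [5], we need the contrast to be bounded away from zero.

The proof constructs an approximate dual solution. Estimating errors through such a field goes back to Burger and Osher [3], and using its strict inequality away from the singularities follows [6, 7]. The length $\alpha^{1/2}$ along an edge and the lower-bound construction come from [5]. Our main steps are an explicit boundary layer around the edge, a tangential field that absorbs the noise there, and a Hardy-type inequality that controls the remaining defects.

Section 2 sets up the model. Section 3 reduces the error estimate to three conditions on a dual field, and Section 4 constructs that field. The rates are proved in Section 5, and Section 6 concludes.

## 2. Mathematical Model of SPECT

This section specifies the activities, the data and the reconstruction.

Let $\Omega$ be the unit disc and fix $B\ge1$. The class $\mathcal F$ consists of the functions

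$$
f=f_0+\sum_{j\ge1}f_j1_{E_j},\qquad 0\le f\le B,
$$

with the following properties.

- Each $f_j$ is supported in $\overline\Omega$ and has $W^{2,\infty}(\mathbb R^2)$ norm at most $B$.
- Each $E_j$ is the interior of a $C^2$ Jordan curve $\Gamma_j$, and $|f_j|\ge1/B$ on $\Gamma_j$.
- The curves are disjoint, and their nonempty union $\Gamma$ has reach at least $1/B$.

The reach bounds the curvature, the number and the total length of the curves. We write $|d|$ for the distance to $\Gamma$ and put $\Sigma_t:=\{|d|\le t\}$. Near $\Gamma$, $d$ is the signed distance, positive on the side where $f$ is larger. There $\nu:=\nabla d$, and $\bar x$ is the point of $\Gamma$ nearest to $x$. The jump of $f$ is denoted by $[f]>0$.

Let $N:=(-\Delta)^{-1/2}$, which is convolution with $1/(2\pi|x|)$, and set

$$
\langle u,u'\rangle_R:=\int u\,Nu',\qquad \|u\|_R^2:=\langle u,u\rangle_R .
$$

By the Fourier slice theorem, $\|u\|_R$ is a constant multiple of the $L^2$ norm of the Radon transform of $u$.

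Let $A$ be the attenuated Radon transform with known attenuation $0\le\mu\in C_c^\infty(\mathbb R^2)$. For $u$ supported in $2\overline\Omega$,

$$
c\|u\|_R\le\|Au\|_{L^2}\le C\|u\|_R,\qquad \|Au\|_{H^1}\le C\|u\|_{H^{1/2}}. \tag{2.1}
$$

For $\mu=0$ see [13]. In general, the upper bounds are the usual mapping properties of Radon transforms with smooth weights. The lower bound follows from the ellipticity of $A^*A$ and the injectivity of $A$; see [14, 15]. Hence the least-squares inverse $Q$ of $A$ is bounded from $L^2$ into the $H^{-1/2}$ distributions supported in $2\overline\Omega$, and $QAu=u$ for these distributions.

Throughout,

$$
\ell:=\log n,\qquad \alpha:=n^{-2/5},\qquad r:=10\alpha^{1/3},\qquad L:=\alpha^{1/2},\qquad a:=10^{-3},
$$

so that $\alpha=ar^3$. Fix an even mollifier $\phi\ge0$ supported in $\Omega$, and write $\phi_\rho:=\rho^{-2}\phi(\cdot/\rho)$. The constants in $\lesssim$ and $O(\cdot)$, and the positive constants $c,C$, depend only on $B,\mu,\phi$. We take $n$ large in terms of the same quantities. Note that

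$$
\|u*\phi_\rho\|_{L^2}+\rho\|\nabla u*\phi_\rho\|_{L^2}\lesssim\rho^{-1/2}\|u\|_R. \tag{2.2}
$$

Partition the sinogram domain $[-2,2]\times[0,2\pi)$ into rectangular bins $S_i$ of diameter at most $\alpha$ and area at least $\ell/n$. Finer bins may be merged. We observe independent counts

$$
g_i\sim\operatorname{Poisson}\Big(n\int_{S_i}(Af+\gamma)\Big),
$$

with a known background $\gamma\in[0,B]$. Let $y$ be the function equal to $g_i/(n|S_i|)-\gamma$ on $S_i$. The attenuation-corrected, unregularized image is

$$
v:=\phi_\alpha*Qy .
$$

For a scalar function $u$ and a vector field $w$, put $U:=(u,w)$ and

$$
\mathcal DU:=(Du-w,\ rDw).
$$

This takes values in $\mathbb R^2\times\mathbb R^{2\times2}$, with the Euclidean norm. Subscripts $1$ and $2$ denote the two blocks, and the divergence of a matrix is taken by rows. A pair $(U,M)$ is *admissible* if $u,w\in L^2$, $\|u\|_R<\infty$, $M$ is a finite measure, and $\mathcal DU-M\in L^2$. The reconstruction model is

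$$
\min\Big\{\tfrac12\|u-v\|_R^2+\alpha|M|(\mathbb R^2)+\tfrac\alpha2\|\mathcal DU-M\|_{L^2}^2:\ (U,M)\text{ admissible}\Big\}. \tag{2.3}
$$

Eliminating $M$ gives the penalty (1.1). We call $M$ the edge component.

**Lemma 2.1.** *Let $(H,M)$ be admissible, with $H=(h,\omega)$ and $Y:=\mathcal DH-M$. If $O'$ is the $r$-neighborhood of a measurable set $O$, then*

$$
\|h\|_{L^2(O)}+r\|\omega\|_{L^2(O)}\lesssim r^{-1/2}\|h\|_R+|M|(O')+r\|Y\|_{L^2}.
$$

*Proof.* Let $\rho:=r/16$. Suppose that $Dz=m+p$ with $m$ a measure and $p\in L^2$. The Sobolev–Poincaré inequality on squares of side $3\rho$ gives

$$
\|z-z*\phi_\rho\|_{L^2(O)}\lesssim|m|(O^+)+\rho\|p\|_{L^2(O^+)},
$$

where $O^+$ is the $4\rho$-neighborhood of $O$. Apply this on $O^+$ to $\omega$, using $rD\omega=M_2+Y_2$. Together with (2.2) and

$$
\omega*\phi_\rho=\nabla h*\phi_\rho-(M_1+Y_1)*\phi_\rho, \tag{2.4}
$$

this bounds $r\|\omega\|_{L^2(O^+)}$ as required. Then apply it on $O$ to $h$, using $Dh=M_1+(Y_1+\omega)$ and (2.2). □

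With $O=\mathbb R^2$, the lemma shows that minimizing sequences are bounded. So (2.3) has a solution $(\hat U,\hat M)$, with $\hat U=(\hat u,\hat w)$. The image $\hat u$ is unique by strict convexity. We put $\hat f:=\min\{B,\max\{0,\hat u\}\}$.

## 3. Dual Characterization of the Error

We now show that an approximate dual solution controls the error of (2.3). The first ingredient is an inequality near the edges. Its small factor $\ell^{-2}$ is essential.

**Lemma 3.1.** *Let $H=(h,\omega)$ belong to an admissible pair, and put*

$$
X:=\int_{\Sigma_{6r}\setminus\Gamma}(|d|+\alpha)\,|\mathcal DH|.
$$

*Then*

$$
r\|\omega\|_{L^1(\Sigma_{4r})}\lesssim\|h\|_R+X,\qquad \|h\|_{L^1(\Sigma_{2r})}\lesssim\ell^2\|h\|_R+\ell^{-2}X .
$$

*Proof.* For $z\in BV_{\rm loc}$, the $L^1$ norm of $z-z*\phi_\rho$ on a set is at most $\rho$ times the mass of $|Dz|$ on its $\rho$-neighborhood. Also, integration along the normals to $\Gamma$ gives, for $t\le4r$,

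$$
\|z\|_{L^1(\Sigma_t)}\lesssim\|z\|_{L^1(\Sigma_{5t/4}\setminus\Sigma_t)}+\int_{\Sigma_{5t/4}\setminus\Gamma}|d|\,|Dz|. \tag{3.1}
$$

The layer $\Sigma_{5r}\setminus\Sigma_{4r}$ has area $O(r)$. By (2.4) with $\rho=r$ and by (2.2), the $L^1$ norm of $\omega$ on this layer is $O((\|h\|_R+X)/r)$. Now (3.1) with $t=4r$ gives the first estimate.

Next put $\lambda:=\ell^{-2}$ and $t_i:=2^{-i}r$, for $i\ge0$, stopping at the first $t_i\le\lambda\alpha$. There are $O(\ell)$ indices. Mollifying at scale $\lambda t_i$ gives

$$
\|h\|_{L^1(\Sigma_{2t_i}\setminus\Sigma_{t_i})}\lesssim\lambda t_i\,|Dh|(\Sigma_{3t_i}\setminus\Sigma_{t_i/2})+\lambda^{-1/2}\|h\|_R .
$$

Sum over $i$, and use (3.1) on the innermost strip, where $|d|\lesssim\lambda\alpha$. This yields

$$
\|h\|_{L^1(\Sigma_{2r})}\lesssim\ell\lambda^{-1/2}\|h\|_R+\lambda\int_{\Sigma_{3r}\setminus\Gamma}(|d|+\alpha)|Dh|.
$$

Since $|Dh|\le|\mathcal DH|+|\omega|$, the first estimate completes the proof. □

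Consider an admissible pair $(\tilde U,\tilde M)$ with $\tilde M$ concentrated on $\Gamma$, and write $\tilde U=(\tilde u,\tilde w)$ and $\tilde Y:=\mathcal D\tilde U-\tilde M$. Let $Z=(Z_1,Z_2)\in L^2$ be continuous, with $\operatorname{div}Z_1,\operatorname{div}Z_2\in L^2$. We impose three conditions.

**(C1)** $1-|Z|\ge\ell^3(|d|+\alpha)$ on $\Sigma_{6r}$, and $1-|Z|\ge c$ outside $\Sigma_r$.

**(C2)** $\int(|\tilde M|-Z\cdot\tilde M)\lesssim\ell^3\alpha$, and $\|Z-\tilde Y\|_{L^2}\lesssim\alpha^{1/2}$.

**(C3)** We have

$$
N(\tilde u-v)-\alpha\operatorname{div}Z_1=Nq+F_1,\qquad Z_1+r\operatorname{div}Z_2=F_2,
$$

where $\|q\|_R\lesssim\ell^2\alpha$, $|F_1|\lesssim\ell^3\alpha1_{\Sigma_{2r}}$ and $|F_2|\lesssim\ell r1_{\Sigma_{2r}}$.

**Theorem 3.1.** *Assume (C1)–(C3). For any solution of (2.3), put*

$$
H=(h,\omega):=\hat U-\tilde U,\qquad Y:=\mathcal D\hat U-\hat M-\tilde Y,\qquad \mathcal B:=\int(1-|Z|)\,|\hat M|.
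$$

*Then*

$$
\|h\|_R+\alpha^{1/2}\|Y\|_{L^2}\lesssim\ell^5\alpha,\qquad \mathcal B\lesssim\ell^{10}\alpha, \tag{3.9}
$$

$$
\|h\|_{L^1(\Sigma_{2r})}+r\|\omega\|_{L^1(\Sigma_{2r})}\lesssim\ell^7\alpha, \tag{3.10}
$$

$$
\|h\|_{L^2(\mathbb R^2\setminus\Sigma_{2r})}+r\|\omega\|_{L^2(\mathbb R^2\setminus\Sigma_{2r})}\lesssim\ell^5r^{5/2}. \tag{3.11}
$$

*Proof.* Comparing the values of (2.3) at the two pairs gives

$$
\tfrac12\|h\|_R^2+\tfrac\alpha2\|Y\|_{L^2}^2+\langle\tilde u-v,h\rangle_R+\alpha\!\int\!\tilde Y\cdot Y+\alpha\!\int\!(|\hat M|-|\tilde M|)\le0. \tag{3.2}
$$

Since $Y=\mathcal DH-\hat M+\tilde M$, integration by parts gives

$$
\int Z\cdot Y=-\int h\operatorname{div}Z_1-\int F_2\cdot\omega-\int Z\cdot(\hat M-\tilde M). \tag{3.3}
$$

This is justified by mollifying and truncating $Z$, because $h,\omega\in L^2$. Put

$$
\mathcal E^2:=\|h\|_R^2+\alpha\|Y\|_{L^2}^2+\alpha\mathcal B. \tag{3.4}
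$$

Insert $\tilde Y=Z+(\tilde Y-Z)$ into (3.2), and use (3.3), (C2) and (C3). We obtain

$$
\mathcal E^2\lesssim\ell^3\alpha^2+\ell^2\alpha\,\mathcal E+\ell^3\alpha\|h\|_{L^1(\Sigma_{2r})}+\ell\alpha r\|\omega\|_{L^1(\Sigma_{2r})}. \tag{3.5}
$$

By Lemma 3.1,

$$
\mathcal E^2\lesssim\ell^3\alpha^2+\ell^5\alpha\,\mathcal E+\ell\alpha X. \tag{3.6}
$$

Off $\Gamma$ we have $\mathcal DH=\hat M+Y$, so (C1) implies

$$
X\le\ell^{-3}\mathcal B+Cr^{3/2}\|Y\|_{L^2}\le\ell^{-3}\mathcal B+C\mathcal E. \tag{3.7}
$$

Thus $\ell\alpha X\le\ell^{-2}\mathcal E^2+C\ell\alpha\mathcal E$. For large $n$ the first term is absorbed in (3.6), and

$$
\mathcal E\lesssim\ell^5\alpha,\qquad X\lesssim\ell^7\alpha. \tag{3.8}
$$

This proves (3.9), and Lemma 3.1 gives (3.10). Finally, $|\hat M|(\mathbb R^2\setminus\Sigma_r)\lesssim\mathcal B$ by (C1), so Lemma 2.1 gives (3.11). □

## 4. Construction of the Dual Field

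In this section we construct $\tilde U$, $\tilde M$ and $Z$. We treat the smooth pieces, the edges and the noise separately, and then join them.

The building block is the solution of (2.3) with $M$ fixed at zero. Let

$$
\tau(\rho):=\frac1{1+\rho^2+a\rho^5},
$$

and let $T$ be the Fourier multiplier $\tau(r|k|)$. For a scalar function $p$, define

$$
u[p]:=(1-r^2\Delta)Tp,\qquad U[p]:=(u[p],\nabla Tp),
$$

$$
Z[p]:=\mathcal DU[p]=(-r^2\nabla\Delta Tp,\ r\nabla^2Tp).
$$

Comparing symbols and using $\alpha=ar^3$ gives

$$
N(u[p]-p)=\alpha\operatorname{div}Z_1[p],\qquad Z_1[p]+r\operatorname{div}Z_2[p]=0. \tag{4.1}
$$

Consider the symbols $k^\beta\tau(|k|)$ with $|\beta|\le4$, and $|k|k^\beta\tau(|k|)$ with $2\le|\beta|\le3$. They have order at most $-1$ at infinity, and their nonsmooth parts vanish to order at least three at the origin. A dyadic decomposition therefore shows that their kernels $K$ satisfy

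$$
|K(x)|\lesssim\min\{|x|^{-1},|x|^{-5}\}. \tag{4.2}
$$

We also need a bound for functions concentrated near $\Gamma$.

**Lemma 4.1.** *If $|q(x)|\le(\alpha+|d|)^{-1}(1+|x|)^{-2}$, then $\|q\|_R\lesssim\ell^2$.*

*Proof.* For $t\le1$, the strip $\Sigma_t$ has area $O(t)$. It meets each disc of radius $\rho$ in area $O(\rho\min\{\rho,t\})$. Hence

$$
N1_{\Sigma_t}\lesssim t\log(2/t). \tag{4.3}
$$

Summing over dyadic $t$ between $\alpha$ and $1$ gives $\|N|q|\|_\infty\lesssim\ell^2$ and $\|q\|_{L^1}\lesssim\ell$. Their product bounds $\|q\|_R^2$. □

We begin with the smooth pieces. Put $e_j:=u[f_j]-f_j$ and, for $j\ge1$, $\chi_j:=1_{E_j}*\phi_r$.

**Lemma 4.2.** *For $j\ge0$,*

$$
|e_j|\lesssim r^2,\qquad |\nabla e_j|+|Z[f_j]|\lesssim r,\qquad |\nabla Z[f_j]|\lesssim1 .
$$

*For $j\ge1$,*

$$
N(1_{E_j}e_j)=\alpha\chi_j\operatorname{div}Z_1[f_j]+Nq_j,\qquad \|q_j\|_R\lesssim\ell^2\alpha.
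$$

*Proof.* Each quantity in the first display is the stated power of $r$ times a convolution of $\nabla^2f_j$ with rescaled kernels satisfying (4.2). For example, $e_j$ is obtained from $r^2\Delta f_j$ by the multiplier $a|rk|^3\tau(r|k|)$. In the same way, $G:=Ne_j=\alpha\operatorname{div}Z_1[f_j]$ satisfies $|G|+r|\nabla G|\lesssim\alpha$.

With $\Lambda:=(-\Delta)^{1/2}$, the required identity holds for

$$
q_j:=(1_{E_j}-\chi_j)e_j+\chi_j\Lambda G-\Lambda(\chi_jG).
$$

The first term is $O(r^2)$ and is supported in $\Sigma_r$. The other two add up to a constant times

$$
\mathrm{p.v.}\int\frac{\chi_j(x')-\chi_j(x)}{|x-x'|^3}\,G(x')\,dx'.
$$

If $|d(x)|\ge2r$, the integrand vanishes for $|x-x'|<|d(x)|/2$, so the integral is $O(\alpha/|d|)$. For large $|x|$ it is $O(\alpha|x|^{-3})$.

If $|d(x)|<2r$, split the integral at $|x-x'|=r$. The outer part is $O(\alpha/r)$. In the inner part the term $G(x)\nabla\chi_j(x)\cdot(x'-x)$ cancels by symmetry, and the remainder is also $O(\alpha/r)$. Now apply Lemma 4.1. □

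Next comes the boundary layer. Put $b:=\pi^{-1}\int_0^\infty\rho^2\tau\,d\rho$, and let $\varpi$ be the probability measure $(\pi b)^{-1}\rho^2\tau\,d\rho$ on $(0,\infty)$. Define

$$
\psi_1(t):=\int\cos(\rho t)\,d\varpi,\qquad \psi_2(t):=-\int\frac{\sin(\rho t)}{\rho}\,d\varpi,
$$

and, near $\Gamma$,

$$
\Psi:=\big(\psi_1(d/r)\,\nu,\ \psi_2(d/r)\,\nu\otimes\nu\big),\qquad \Pi_0:=(\nu,0).
$$

Let $\varepsilon_j$ be the sign of $f_j$ on $\Gamma_j$, and put $V:=(r/b)\sum_j\varepsilon_j1_{E_j}$. Then $DV=(r/b)\,\nu\,\mathcal H^1\llcorner\Gamma$.

**Lemma 4.3.** *There is $d_0>0$, depending only on $B$, such that on $\Sigma_{d_0}$*

$$
|\Psi|\le1-c\min\{(d/r)^2,1\},\qquad |\Psi-\Pi_0|\lesssim|d|/r,
$$

$$
|Z[V]-\Psi|\lesssim r,\qquad |\nabla(Z[V]-\Psi)|\lesssim1 .
$$

*Outside $\Sigma_{d_0}$ we have $|Z[V]|\lesssim r$. Everywhere off $\Gamma$,*

$$
|u[V]-V|+r|\nabla u[V]|\lesssim r(1+|d|/r)^{-3}.
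$$

*Proof.* We have $\int_0^\infty\tau\le\pi/2$, and $\rho^2\tau\ge1/3$ on $[1,10]$. Hence $\int\rho^{-2}d\varpi\le\pi/6$. By the Cauchy–Schwarz inequality,

$$
\psi_1(t)^2+\psi_2(t)^2\le1-(1-\pi/6)\int\sin^2(\rho t)\,d\varpi\le1-c\min\{t^2,1\}.
$$

The bound on $\Psi-\Pi_0$ follows from $\int\rho\,d\varpi<\infty$.

Each entry of $Z[V]$ and of $r\nabla Z[V]$ is a sum of terms

$$
\frac1{br}\int_\Gamma K\Big(\frac{x-x'}r\Big)\nu_i(x')\,d\mathcal H^1(x'),
$$

where both $K$ and $\nabla K$ satisfy (4.2). The part of $\Gamma$ at a fixed positive distance from $x$ contributes $O(r^4)$.

For $x\in\Sigma_{d_0}$, replace the nearby arc by its tangent line at $\bar x$, and replace $\nu(x')$ by $\nu(\bar x)$. At arclength $s$ from $\bar x$, this changes the position by $O(s^2)$ and the normal by $O(|s|)$. All arguments of $K$ involved have modulus at least $c|s|/r$. The resulting error is therefore bounded by a constant times

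$$
r\int_{\mathbb R}(|t|+t^2)\min\{|t|^{-1},|t|^{-5}\}\,dt\lesssim r.
$$

For the straight line, one-dimensional Fourier inversion gives exactly $\Psi$ and $r\,\partial_\nu\Psi\otimes\nu$. Since $\nu$ is Lipschitz, the latter differs from $r\nabla\Psi$ by $O(r)$. This proves the estimates for $Z[V]$.

The kernel of $p\mapsto u[p]$ has integral one, and $V$ is constant on the disc of radius $|d(x)|$ about $x$. The last estimate thus follows from the tail bound in (4.2). □

We turn to the data. Put

$$
v_0:=v-\mathbb Ev,\qquad \eta:=Nv_0,\qquad Z^{\rm lo}:=Z[v_0]*\phi_L,\qquad Z^{\rm hi}:=Z[v_0]-Z^{\rm lo}.
$$

**Lemma 4.4.** *We have $\|\mathbb Ev-f\|_R\lesssim\ell^2\alpha$. With probability at least $1-1/n$, the bounds*

$$
|u[v_0]|\lesssim\ell^{1/2}r^{9/4},\qquad |\nabla u[v_0]|+|Z[v_0]|\lesssim r,\qquad |Nu[v_0]|\lesssim\alpha,
$$

$$
|\nabla Z^{\rm lo}|\lesssim\ell,\qquad |Z^{\rm hi}|\lesssim\ell L
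$$

*hold on all of $\mathbb R^2$. On the same event, $|\int_\sigma\eta\,d\mathcal H^1|\lesssim\ell\alpha L$ for every arc $\sigma$ of length at most $4L$ on a curve $\{d=t\}$ with $|t|\le2L$.*

*Proof.* Let $f':=f*\phi_\alpha$. Lemma 4.1 gives $\|f-f'\|_R\lesssim\ell^2\alpha$. From $\|f(\cdot+x)-f\|_{L^2}^2\lesssim|x|$ we get $\|f'\|_{H^{1/2}}^2\lesssim\ell$. The function $\mathbb Ey$ is the binwise average of $Af$. By the Poincaré inequality on each bin and by (2.1),

$$
\|\mathbb Ey-Af\|_{L^2}\lesssim\alpha\|Af'\|_{H^1}+\|A(f-f')\|_{L^2}\lesssim\ell^2\alpha.
$$

Since $\mathbb Ev-f=\phi_\alpha*Q(\mathbb Ey-Af)+f'-f$, the first claim follows.

For a fixed test function or measure $\xi$, the boundedness of $Q$ gives

$$
\int\eta\,\xi=\frac1n\sum_i(g_i-\mathbb Eg_i)F_i.
$$

Here the $F_i$ are the bin averages of a function $F$ with $\|F\|_{L^2}\lesssim\|\xi*\phi_\alpha\|_R$. The variance is $O(\|F\|_{L^2}^2/n)$, and $|F_i|\le(n/\ell)^{1/2}\|F\|_{L^2}$. Bernstein's inequality for Poisson sums shows that, for any fixed $\kappa$, with probability at least $1-n^{-\kappa}$,

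$$
\Big|\int\eta\,\xi\Big|\le C_\kappa\,\ell^{1/2}\alpha^{5/4}\|\xi*\phi_\alpha\|_R. \tag{4.4}
$$

In particular, if $m$ is a Fourier multiplier, then $m(D)v_0(x)$ obeys (4.4) with the norm replaced by $(\int|k||m|^2dk)^{1/2}$. The symbol of $Z[\cdot]$ is $O(\alpha^{-1}|k|^{-2})$. Using this for the last two columns, and scaling for the others, we find the following orders.

| Field | $u[v_0]$ | $\nabla u[v_0],\ Z[v_0]$ | $Nu[v_0]$ | $\nabla Z^{\rm lo}$ | $Z^{\rm hi}$ |
|---|---|---|---|---|---|
| $\int\lvert k\rvert\lvert m\rvert^2dk$ | $r^{-3}$ | $r^{-5}$ | $r^{-1}$ | $\alpha^{-2}L^{-1}$ | $\alpha^{-2}L$ |

For the arclength measure $\xi$ on $\sigma$,

$$
\|\xi*\phi_\alpha\|_R^2\lesssim\iint_{\sigma\times\sigma}\frac{d\mathcal H^1\,d\mathcal H^1}{\alpha+|x-x'|}\lesssim L\ell .
$$

These give the stated bounds at each fixed point and on each fixed arc.

Except on an event of exponentially small probability, $\sum g_i\lesssim n$. In that case all these quantities are $n^C$-Lipschitz in their parameters, and the fields are $O(n^C/(1+|x|))$ because $v_0$ is supported in $3\Omega$. A union bound over nets of polynomial size makes the estimates uniform. □

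The pieces can now be joined.

**Proposition 4.1.** *On the event of Lemma 4.4 there are $\tilde U,\tilde M,Z$ satisfying (C1)–(C3). Moreover, off $\Gamma$,*

$$
|\tilde u-f|+r|\nabla(\tilde u-f)|\lesssim r^2+r(1+|d|/r)^{-3}, \tag{4.5}
$$

*and $\tilde M_1=([f]+O(r))\,\nu\,\mathcal H^1\llcorner\Gamma$.*

*Proof.* **Step 1: the comparison pair.** Put $p:=f_0+V+v_0$ and

$$
\tilde U:=U[p]-(V,0)+\sum_{j\ge1}1_{E_j}U[f_j].
$$

Then $\mathcal D\tilde U=\tilde M+\tilde Y$, where

$$
\tilde Y=Z[p]+\sum_{j\ge1}1_{E_j}Z[f_j],\qquad \tilde M=(m_1\nu,\ m_2\otimes\nu)\,\mathcal H^1\llcorner\Gamma,
$$

and on $\Gamma_j$

$$
m_1=\varepsilon_ju[f_j]-r/b,\qquad m_2=\varepsilon_jr\nabla Tf_j.
$$

The pair is admissible by (4.2). Lemmas 4.2–4.4 give (4.5) and $m_1=[f]+O(r)$.

Let $\Pi:=\tilde M/|\tilde M|$, extended so that it is constant along normals. Since $[f]\ge1/B$, we have $|\Pi-\Pi_0|\lesssim r$, and $\Pi-\Pi_0$ is Lipschitz with constant $O(1)$.

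**Step 2: a first dual field.** Put $Z^0:=Z[p]+\sum_{j\ge1}\chi_jZ[f_j]$. By (4.1) and Lemma 4.2,

$$
N(\tilde u-v)-\alpha\operatorname{div}Z^0_1=N\Big(f-\mathbb Ev+\sum_{j\ge1}q_j\Big)-\alpha\sum_{j\ge1}\nabla\chi_j\cdot Z_1[f_j],
$$

$$
Z_1^0+r\operatorname{div}Z_2^0=r\sum_{j\ge1}Z_2[f_j]\nabla\chi_j .
$$

Hence $Z^0$ satisfies (C3), and $|Z^0-\tilde Y|\lesssim r1_{\Sigma_r}$. On $\Sigma_{d_0}$, Lemmas 4.2–4.4 give

$$
Z^0=\Psi+W+Z^{\rm hi},\qquad |W|\lesssim r,\qquad |\nabla W|\lesssim\ell. \tag{4.22}
$$

Outside $\Sigma_{d_0}$ we have $|Z^0|\lesssim r$.

It remains to correct $Z^0$ near $\Gamma$. Call a continuous field $\Xi$ supported in $\Sigma_{2r}$ *negligible* if

$$
|\Xi|\lesssim r,\qquad |\operatorname{div}\Xi_1|\lesssim\ell^3,\qquad |\Xi_1+r\operatorname{div}\Xi_2|\lesssim\ell r.
$$

Subtracting such a field preserves (C3) and the bound $\|Z^0-\tilde Y\|_{L^2}\lesssim r^{3/2}$. Fix a smooth cutoff $0\le\vartheta\le1$ that equals one on $[-1,1]$ and is supported in $[-2,2]$. Write $\vartheta_L:=\vartheta(d/L)$ and $\vartheta_r:=\vartheta(d/r)$.

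**Step 3: making the rough noise tangential.** Use normal coordinates $(s,t)$, where $t=d$ and $s$ is arclength on $\Gamma$ in the direction $\nu^\perp$. Let $J(s,t)$ be their Jacobian. Divide $\Gamma$ into arcs $[s_i,s_{i+1}]$ with lengths between $L$ and $2L$. Over each arc, for $|t|\le2L$, set

$$
\bar\eta(t):=\frac{\int_{s_i}^{s_{i+1}}\eta J\,ds}{\int_{s_i}^{s_{i+1}}J\,ds},\qquad \zeta(s,t):=-\frac1\alpha\int_{s_i}^{s}(\eta-\bar\eta)J\,ds'.
$$

The function $\zeta$ vanishes at the ends of each arc, so it is continuous. Lemma 4.4 gives $|\bar\eta|\lesssim\ell\alpha$ and $|\zeta|\lesssim\ell L$. Moreover,

$$
\alpha\operatorname{div}(\zeta\nu^\perp)=\alpha J^{-1}\partial_s\zeta=-\eta+\bar\eta .
$$

On the other hand, (4.1) and Lemma 4.4 give

$$
\alpha\operatorname{div}Z_1^{\rm hi}=-\eta+Nu[v_0]-\alpha\operatorname{div}Z_1^{\rm lo}=-\eta+O(\ell\alpha).
$$

The terms $\eta$ cancel in the difference. Also $|\nabla\vartheta_L|\lesssim1/L$ and $Z_1^{\rm hi}+r\operatorname{div}Z_2^{\rm hi}=0$. Therefore

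$$
\Xi':=\vartheta_L\big(Z^{\rm hi}-(\zeta\nu^\perp,0)\big)
$$

is negligible.

**Step 4: alignment on the edge.** The field $\Xi'':=\vartheta_r\big(W(\bar x)-\Pi+\Pi_0\big)$ is $O(r)$ and has Lipschitz constant $O(\ell)$, so it is negligible. Put $Z^1:=Z^0-\Xi'-\Xi''$. On $\Sigma_r$, (4.22) gives

$$
Z^1=\Psi+\Pi-\Pi_0+\vartheta_L(\zeta\nu^\perp,0)+O(\ell|d|).
$$

Here we used $|(1-\vartheta_L)Z^{\rm hi}|\lesssim\ell|d|$. In particular, $Z^1\cdot\Pi=1$ on $\Gamma$.

Since $|\Pi|=|\Pi_0|=1$,

$$
|\Psi+\Pi-\Pi_0|^2=|\Psi|^2+2(\Psi-\Pi_0)\cdot(\Pi-\Pi_0)=|\Psi|^2+O(|d|).
$$

The tangential term is orthogonal to $\Psi+\Pi-\Pi_0$. It therefore adds at most $\zeta^2\lesssim\ell^2L^2=\ell^2\alpha$ to the squared norm. By Lemma 4.3,

$$
|Z^1|\le1-c(d/r)^2+C\ell^2(|d|+\alpha)\quad\text{on }\Sigma_r. \tag{4.23}
$$

Outside $\Sigma_r$, the same lemma and (4.22) give $|Z^1|\le1-c$.

**Step 5: the strict margin.** Finally, put

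$$
Z:=Z^1-4\ell^3(|d|+\alpha)\,\vartheta_L\,\Pi_0 .
$$

The subtracted field is negligible because $\ell^3L\lesssim r$. On $\Sigma_{2L}$ we have $Z^1=\Pi_0+o(1)$, and consequently

$$
|Z|\le|Z^1|-2\ell^3(|d|+\alpha)\vartheta_L .
$$

With (4.23), this proves (C1) on $\Sigma_L$. For $L\le|d|\le r$, the term $c(d/r)^2$ in (4.23) is already enough, since $L/r^2$ exceeds every power of $\ell$. For $|d|\ge r$ we use $|Z|\le1-c$. Thus (C1) holds.

On $\Gamma$ we have $Z\cdot\Pi\ge1-4\ell^3\alpha$, which completes (C2). □

## 5. Convergence Analysis

We first record the best rate that any method can have. The argument is the hypercube construction of [5], applied to Poisson counts.

**Theorem 5.1.** *Suppose that $\gamma>0$ and that $B$ exceeds a suitable absolute constant. Then every estimator $f^*$ satisfies*

$$
\sup_{f\in\mathcal F}\mathbb E\|f^*-f\|_{L^2(\Omega)}^2\ge c_\gamma(n\log n)^{-2/5}.
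$$

*Proof.* Take $f=1_E$, where $E$ has the polar boundary

$$
\frac12+m^{-2}\sum_{i=0}^{m-1}\sigma_i\,\beta(m\theta-2\pi i),\qquad \sigma\in\{0,1\}^m,
$$

and $0\le\beta\le1/8$ is a fixed nonzero smooth bump supported in $(0,2\pi)$. These functions belong to $\mathcal F$.

Changing one $\sigma_i$ changes $f$ on a set $S$ of area comparable to $m^{-3}$, within distance $m^{-2}$ of a circle. By (4.3), $\|1_S\|_R^2\lesssim m^{-5}\log m$. The Kullback–Leibler divergence between the two laws is at most

$$
n\gamma^{-1}\|A1_S\|_{L^2}^2\lesssim n\gamma^{-1}m^{-5}\log m.
$$

It is at most one when $m$ is a large multiple of $(n\log n)^{1/5}$. Assouad's lemma [17, Theorem 2.12] then bounds the risk below by $c\,m\cdot m^{-3}$. □

We can now prove the main result. The symbol $D^s$ denotes the singular part of the derivative, which contains all jumps.

**Theorem 5.2.** *Consider the data and the model of Section 2, with $n$ sufficiently large. For each $f\in\mathcal F$, with probability at least $1-1/n$, every solution of (2.3) has the following properties.*

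*(a) Accuracy:*

$$
\|\hat f-f\|_{L^2(\Omega)}^2\lesssim n^{-2/5}\log^7n.
$$

*(b) Vanishing staircasing:*

$$
|D\hat u-Df|(\Omega\setminus\Sigma_{2r})\lesssim n^{-2/15},\qquad |D^s\hat u|(\mathbb R^2\setminus\Sigma_r)\lesssim n^{-2/5}\log^{10}n.
$$

*In addition, $\|\hat u-f\|_{L^2(\Omega\setminus\Sigma_{\sqrt r})}^2\lesssim n^{-8/15}$.*

*(c) Location and contrast of the edges: for $0<t\le r$,*

$$
|\hat M|(\mathbb R^2\setminus\Sigma_t)\lesssim t^{-1}n^{-2/5}\log^7n,
$$

*and for all $\xi\in C_c^1(\Omega;\mathbb R^2)$,*

$$
\Big|\int\xi\cdot d\hat M_1-\int_\Gamma[f]\,\xi\cdot\nu\,d\mathcal H^1\Big|\lesssim n^{-2/15}\|\xi\|_{C^1}.
$$

*The bound in (a) also holds in expectation, uniformly over $\mathcal F$.*

*Proof.* Work on the event of Lemma 4.4, and apply Theorem 3.1 to the fields of Proposition 4.1.

(a) Since $0\le f\le B$,

$$
|\hat f-f|\le\min\{B,|h|\}+|\tilde u-f|.
$$

By (4.5), $\|\tilde u-f\|_{L^2(\Omega)}^2\lesssim r^3\lesssim\alpha$. On $\Sigma_{2r}$ we use $\min\{B,|h|\}^2\le B|h|$ and (3.10), which gives $O(\ell^7\alpha)$. Outside $\Sigma_{2r}$, (3.11) gives $O(\ell^{10}r^5)$, which is smaller. The exceptional event contributes at most $\pi B^2/n$ to the expectation.

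(b) The singular parts of $D\hat u$ and $\hat M_1$ coincide. By (C1) and (3.9),

$$
|\hat M|(\mathbb R^2\setminus\Sigma_r)\lesssim\mathcal B\lesssim\ell^{10}\alpha .
$$

This is the second estimate. Off $\Gamma$ we have $Dh=\hat M_1+Y_1+\omega$. Hence (3.9) and (3.11) give

$$
|Dh|(\Omega\setminus\Sigma_{2r})\lesssim\ell^5r^{3/2}\lesssim r.
$$

By (4.5), $\nabla(\tilde u-f)$ has $L^1$ norm $O(r)$ on the same set. This proves the first estimate. Outside $\Sigma_{\sqrt r}$, (4.5) gives $|\tilde u-f|\lesssim r^2$, and (3.11) then proves the third.

(c) By (C1), the mass of $\hat M$ in $\Sigma_r\setminus\Sigma_t$ is at most $\mathcal B/(\ell^3t)\lesssim\ell^7\alpha/t$. Its mass outside $\Sigma_r$ is smaller than this bound. Finally,

$$
\hat M_1-\tilde M_1=Dh-\omega-Y_1,
$$

and (3.9)–(3.11) show that $h$, $\omega$ and $Y$ all have $L^1(\Omega)$ norm $O(r)$. Integrating by parts and using the formula for $\tilde M_1$ in Proposition 4.1 finishes the proof. □

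Part (b) limits flat patches as well as false jumps. If $\hat u$ is locally constant on an open set $O\subset\Omega\setminus\Sigma_{2r}$, then $\int_O|\nabla f|\lesssim n^{-2/15}$.

With slightly smoother pieces, the same reconstruction is also nearly optimal in the smooth regions.

**Corollary 5.1.** *Suppose in addition that the $f_j$ have $C^{2,1/4}$ norm at most $B$. Then, on the same event,*

$$
\|\hat u-f\|_{L^2(\Omega\setminus\Sigma_{\sqrt r})}^2\lesssim n^{-3/5}\log n.
$$

*Under the assumptions of Theorem 5.1, no estimator has worst-case risk of smaller order than $n^{-3/5}$ on this region, even when the edge is known.*

*Proof.* The kernel that produces $e_j$ from $r^2\Delta f_j$ has mean zero and satisfies (4.2), so $|e_j|\lesssim r^{9/4}$. The noise term is $O(\ell^{1/2}r^{9/4})$. On this region the boundary layer is $O(r^{5/2})$, and $h$ is bounded by (3.11). This gives the upper bound.

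For the lower bound, take the indicator of the disc of radius $1/2$. Add disjoint bumps of width $\rho=n^{-2/15}$ and height $c\rho^{9/4}$ that fill a fixed fraction of the concentric disc of radius $1/4$. Removing one bump changes the law by a divergence $O(nc^2\rho^{15/2}/\gamma)$. For small $c$, Assouad's lemma gives a risk of order at least $\rho^{9/2}=n^{-3/5}$. □

## 6. Conclusions

For planar, piecewise smooth activities with separated edges of nonvanishing contrast, one convex local penalty attains the minimax exponent from Poisson SPECT data, recovers the varying contrast, and has vanishing staircasing. On this class, the trade between accuracy and staircasing met in [18] is not forced by the data, at least in the rate and up to logarithms.

The theorem has several limits. It concerns the penalty (1.1) and makes no claim about ICTV or standard TGV. It uses least squares after attenuation correction, with no collimator blur. It shows that false jumps have small total mass, not that they are absent. The powers of the logarithm are not optimized, and no numerical comparison is made. Natural next problems are the Poisson likelihood, three-dimensional data, and edges that cross or fade.
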